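# Memory can reverse the bias in choice titration experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A choice titration experiment raises or lowers one reward according to the subject's choices and reports its long-run mean as an indifference point. Steele-Feldman and Anderson (2013) proved, under curvature conditions, that this mean is biased upward for subjects who remember only their last reward. From simulations they concluded that the memoryless bias is a lower bound for longer memories. We examine how far that conclusion can hold in Mazur's procedure with a fixed step size. For any weighted-average memory, and utility that is convex in delay or concave in amount, memory lowers the bias by at most the step size times the memory's mean age, rounded up. For delays, a loss of this order does occur. We exhibit a temporal-difference learner whose bias is close to −0.27 times the step size divided by the learning rate. This holds with one forced trial per option, sharp choice, nearly linear utility, small steps, and an equivalence point far enough from zero. For suitable parameters the measured delay is too short by more than one eighth, even as the step size and learning rate shrink together. The proposed lower bound also fails for the exponentially weighted moving average: every learning rate below one admits a small negative bias.

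## Introduction

A pigeon that prefers a large reward to a small one will change its mind if it has to wait long enough for the large one. The delay at which this happens measures how the animal discounts the future, and it is commonly found by titration (Mazur, 1984). A *standard option* stays fixed, while an *adjusting option* is made worse when the subject prefers it and better when the subject avoids it. The long-run mean of the adjusting delay or amount, the *indifference point*, is then read as the *utility equivalence point*, where the two rewards have equal value.

Steele-Feldman and Anderson (2013) showed that the two points differ even for a subject who treats the options alike. Their theorems give a positive bias for subjects who remember only the last reward. For longer memories they relied on simulations, which suggested that the memoryless bias is a lower bound. They also pointed to adjusting delay experiments with a clear negative bias, which they could not explain.

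Other work bears on parts of this problem. Oron (2008) analyzed the stationary bias of up-and-down designs without memory. Huo, Zhang, Chen, and Xie (2024) obtained a bias of the order of the step size for stochastic approximation with Markovian data. Cardinal, Daw, Robbins, and Everitt (2002) questioned whether rats track the adjusting delay closely, and Valencia Torres et al. (2011) measured and simulated its oscillations. The mechanism closest to ours is the *hot stove effect*, in which a learner samples an option less often when it seems poor and so is slow to correct underestimates (Denrell & March, 2001). Denrell (2024) proved that reduced sampling suffices for this effect, in a two-period model with independent payoffs. In a titration, however, the payoffs are themselves driven by the choices. We know of no earlier proof that this feedback can reverse the bias under arithmetic adjustments.

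In this paper we prove a lower bound on the bias for all weighted-average memories with a finite mean age, given utility that is convex in delay or concave in amount. The bound subtracts a memory term from the memoryless bias. We then give examples showing that this term cannot be dropped, even for the exponentially weighted moving average. Our main example shows that, for delays, its order of magnitude cannot be improved.

The next section describes the learning models. We then define the procedure, state the results, and compare them with the experimental record. Proofs are in the Appendix.

# Reinforcement Learning Models

## Modeling Framework

We follow Steele-Feldman and Anderson (2013) in describing a subject by a utility function, an estimator, and a choice function.

### Utility functions

The utility function (UF) $U:[0,\infty)\to[0,\infty)$ gives the value of the adjusting reward as a function of the titrated quantity. It is strictly increasing for amounts and strictly decreasing for delays. The *hyperbolic* UF assigns the value $x_A/(1+\alpha x_W)$ to an amount $x_A$ delivered after a delay $x_W$, where $\alpha>0$. It is linear in amount and strictly convex in delay.

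### Estimators

The standard reward never changes, so we take its utility $u_S$ to be known. Let $u_{(0)},u_{(1)},\dots$ be the utilities received from the adjusting option, newest first. An *averaging estimator* has the form

$$\hat u=\sum_{j\ge0}w_j u_{(j)},\qquad w_j\ge0,\qquad \sum_j w_j=1,$$

and its *mean age* is $L=\sum_j jw_j$. We initialize it as though the first adjusting reward had always been in force. It is updated after every trial on which the adjusting option is taken.

Three cases will be needed. Throughout, $m\in(0,1)$ is a learning rate and $q=1-m$.

- The *last sample estimator* (LSE) has $w_0=1$ and $L=0$.
- The *exponentially weighted moving average* (EWMA) uses $\hat u\leftarrow\hat u+m(u-\hat u)$, so $w_j=mq^j$.
- The *cue learner* is the temporal-difference rule of Sutton (1988) with one state between the response and the food, such as a light that signals the delay. The response is reinforced by the value $V$ of the cue, and the cue by the food:

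$$\hat u\leftarrow \hat u+m(V-\hat u),\qquad\text{then}\qquad V\leftarrow V+m(u-V).\tag{1}$$

The cue learner is an averaging estimator with $w_j=jm^2q^{j-1}$ and $L=(2-m)/m$. All three estimators converge to the true utility of a constant reward.

### Choice functions

Given all earlier trials, the subject takes the adjusting option with probability $C(\hat u,u_S)$. The choice function (CF) is *proper* if it is strictly increasing in its first argument and $C(y,z)=1-C(z,y)$. Our examples use the Boltzmann CF,

$$C(y,z)=\frac{1}{1+e^{(z-y)/\gamma}},\qquad\gamma>0.$$

## Analyzing Titration Experiments

### Mazur's titration procedure

Each block contains $F\ge1$ forced trials on each option, followed by two choice trials. The titrated quantity $\tau(N)$ in block $N$ lies on the grid $\{0,\delta,2\delta,\dots\}$. Two choices of the adjusting option make it one step worse, two choices of the standard make it one step better, and a split leaves it unchanged. A step below zero is cancelled.

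### Titration bias

Let $\tilde\tau>0$ be the equivalence point, so that $U(\tilde\tau)=u_S$. By the *titration bias* $\Delta$ we mean any limit point, as $N\to\infty$, of

$$\frac1N\sum_{n=1}^N E\,\tau(n)-\tilde\tau .$$

Every statement below holds for every such limit point and every starting value. When $E\,\tau(N)$ converges, this is the usual definition.

Write $\Delta_{\rm LSE}$ for the bias of a subject with the same UF and CF who uses the LSE. Suppose that $\tilde\tau$ is a grid point and that the CF is proper and depends only on the difference of its arguments. Steele-Feldman and Anderson (2013, Eq. 19 and Theorems A.1–A.3) show that $\Delta_{\rm LSE}>0$ if $U$ is strictly concave in amount, strictly convex in delay, or affine.

### Analytic results

The following is a valid form of the proposed lower bound.

<u>Theorem 1:</u> Let the CF be proper, and let $U$ be convex (adjusting delay) or concave (adjusting amount). Every averaging estimator with finite mean age $L$ satisfies

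$$\Delta\ \ge\ \Delta_{\rm LSE}-\delta\,\lceil L/F\rceil .\tag{2}$$

The last term cannot be dropped, even for the models used in the original simulations.

<u>Theorem 2:</u> Fix $F$. Consider the EWMA with the hyperbolic UF and the Boltzmann CF, and let $\tilde\tau$ be a grid point.

(a) *Adjusting amount.* Put $k=\delta U'/(4\gamma)$. For every $m\in(0,1)$ there is a constant $c(m,F)>0$ such that, as $k\to0$ with $\tilde\tau\ge\delta/k$,

$$\Delta=-\delta\,\big(c(m,F)\,k+O(k^{3/2})\big).$$

For every such $m$, a negative bias also occurs with some strictly concave UFs.

(b) *Adjusting delay.* Fix $U$, $\delta$ and $\tilde\tau$, and put $\gamma=(1-m)^{F+1/2}$. Then $\Delta\to-\delta/18$ as $m\to1$.

In both parts $\Delta_{\rm LSE}>0$, so memory changes the sign of the bias.

### Longer memories

The reversals in Theorem 2 are fractions of a step. Our main result gives reversals of arbitrarily many steps.

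To state it, put $\rho=F/(2F+2)$. We show in the Appendix that

$$\sum_{n\ge1}\frac{\sin^2(\pi n\rho)}{n^2}\,\frac{1-n^2\omega^2}{(1+n^2\omega^2)^2}=0\tag{3}$$

has exactly one root $\omega>0$. With $H=\pi/\omega$ and $v=H/(F+1)$, define

$$c_F=\frac{1}{F(F+2)}\left[2-(F+1)\,\frac{(2+H\coth H)\sinh v-v\cosh v}{\sinh H}\right].\tag{4}$$

<u>Theorem 3:</u> The constant $c_F$ is positive. For every $F\ge1$ and $\varepsilon>0$ there is an $\eta>0$ with the following property. Let $\kappa>0$, let $U$ be twice continuously differentiable with $U'$ nowhere zero, and suppose that

$$\tilde\tau\ge(2/F+\varepsilon)\,\kappa,\qquad \kappa\sup|U''|\le\eta\,|U'(\tilde\tau)|,\qquad \gamma\le\eta\,\kappa\,|U'(\tilde\tau)|.\tag{5}$$

Then, for all sufficiently small $\delta$, the cue learner with the Boltzmann CF and learning rate $m=\delta/\kappa$ satisfies

$$|\Delta+c_F\kappa|\le\varepsilon\kappa\quad\text{(adjusting delay)},\qquad |\Delta-c_F\kappa|\le\varepsilon\kappa\quad\text{(adjusting amount)}.$$

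The scale $\kappa=\delta/m$ measures how far the titration can move while the memory catches up. The conditions in (5) say that, on this scale, zero is out of reach, utility is nearly linear, and choice is sharp. Any hyperbolic UF satisfies them if $\kappa$ is small and $\gamma$ is then chosen small enough.

The mechanism is as follows. Because the estimate lags, the titration overshoots in both directions and keeps oscillating. While the delay is rising, the subject prefers the adjusting option and samples it $F+2$ times per block. While the delay is falling, it samples that option only $F$ times per block. It is therefore quicker to notice a delay that has become too long than one that has become too short.

### Magnitude of the bias

For $F=1$, evaluating (3) and (4) gives $0.870<\omega<0.873$ and $0.269<c_1<0.271$. The limiting cycle runs from about $1.17\kappa$ below the equivalence delay to about $0.63\kappa$ above it. Since $L\approx2/m$, the delay bias is

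$$\Delta\approx-0.27\,\delta/m\approx-0.135\,\delta L .$$

For every fixed $F$, the hyperbolic UF with $\tilde\tau$ on the grid thus gives $\Delta_{\rm LSE}-\Delta$ at least a constant multiple of $\delta L$, with $L$ arbitrarily large. The memory term in (2) has the right order for delays.

The bias can also be a substantial part of the quantity being measured. Take $F=1$ and identical rewards with standard delay $s$, so that $\tilde\tau=s$. Put $\kappa=0.49s$ and $\varepsilon=0.01$. The hyperbolic UF satisfies (5) once $\alpha$, and then $\gamma$, are small enough. With $m=\delta/\kappa$, Theorem 3 gives

$$\Delta<-s/8\qquad\text{for all sufficiently small }\delta .$$

### Comparison with empirical results

Steele-Feldman and Anderson (2013) reviewed experiments with arithmetic adjustments and identical rewards. All three adjusting amount experiments had a positive bias. The adjusting delay experiments had biases of both signs, with consistently negative values in those they cite as Mazur (1986a) and Grace (1996).

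Theorem 3 offers a possible reason for this asymmetry. For the cue learner, unequal sampling raises the measured amount, in the same direction as the memoryless bias. It lowers the measured delay, against the memoryless bias. This is only an agreement in sign, and we have not fitted the model to those data.

## Discussion

The positive bias of a memoryless titration survives averaging only up to an error proportional to the step size and the mean age of the memory. For delays that error can dominate, and it persists however sharply the subject chooses, provided the steps are small enough. A negative bias is therefore not by itself evidence that the subject dislikes the adjusting option.

Several questions remain. For $F=1$ and long memories, the best coefficient of $\delta L$ in (2) lies between about $0.135$ and $1$ for delays. We have not shown that the order is sharp for amounts, or that the EWMA can produce a reversal of many steps. Theorem 3 is also asymptotic, and its proof gives no numerical thresholds for $\eta$ or $\delta$.

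# Appendix

## Averaging Estimators

Call a choice an *upward vote* if making it twice raises $\tau$. Let $\pi_i$ be the limit, along some subsequence, of the expected fraction of blocks with $\tau=i\delta$.

<u>Proposition 1:</u> Suppose that when $\tau=i\delta$ each choice is an upward vote with conditional probability between $l_i$ and $r_i$. Then

$$l_i^2\,\pi_i\le(1-l_{i+1})^2\,\pi_{i+1},\qquad (1-r_{i+1})^2\,\pi_{i+1}\le r_i^2\,\pi_i .$$

<u>Proof:</u> The numbers of steps from $i$ to $i+1$ and from $i+1$ to $i$ differ by at most one. The first kind of step has conditional probability between $l_i^2$ and $r_i^2$. The second has conditional probability between $(1-r_{i+1})^2$ and $(1-l_{i+1})^2$. Take expectations and average. ∎

<u>Proposition 2:</u> Suppose that outside a bounded interval each vote points away from the interval with conditional probability at most $p_*<1/2$. Let $D_N$ be the distance from $\tau(N)$ to the interval, measured in steps. Then $\limsup_N Ee^{\lambda D_N}\le M$, where $\lambda,M>0$ depend only on $p_*$.

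<u>Proof:</u> When $D_N\ge1$, an outward step has probability at most $p_*^2$ and an inward step has probability at least $(1-p_*)^2$. Otherwise $D_{N+1}\le2$. For small $\lambda$ there is therefore a $\vartheta<1$ with $Ee^{\lambda D_{N+1}}\le\vartheta Ee^{\lambda D_N}+e^{2\lambda}$. ∎

<u>Proof of Theorem 1:</u> Let $p_i$ be the probability that the LSE subject votes upward at $i\delta$. Then $p_0>1/2$, and $0<p_i<1$ for $i\ge1$. The sequence is decreasing and eventually below $1/2$. The LSE chain thus has a stationary law $\nu$ with finite mean and $\nu_{i+1}/\nu_i=p_i^2/(1-p_{i+1})^2$.

Put $d=\lceil L/F\rceil$. Every block supplies at least $F$ adjusting samples before its choice trials. At a choice trial, the value $\tau_{(j)}$ that produced the sample of age $j$ therefore satisfies

$$|\tau_{(j)}-\tau|\le\delta j/F.\tag{6}$$

Hence $\sum_jw_j\tau_{(j)}\le\tau+d\delta$. Jensen's inequality gives $\hat u\ge U(\tau+d\delta)$ for delays and $\hat u\le U(\tau+d\delta)$ for amounts. In both cases Proposition 1 applies with $l_i=p_{i+d}$, and shows that $\pi_i/\nu_{i+d}$ is nondecreasing in $i$.

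Choose the subsequence so that it also realizes $\Delta$. If $\sum_i\pi_i<1$, then $\Delta=\infty$. Otherwise $\pi$ has a nondecreasing density with respect to the law on $i\ge0$ proportional to $\nu_{i+d}$. It follows that

$$\sum_i i\pi_i\ \ge\ E_\nu(i\mid i\ge d)-d\ \ge\ E_\nu(i)-d .$$

Fatou's lemma now gives (2). ∎

In the remaining proofs, $\tau$ and the memory variables form a Markov chain whose transitions depend continuously on the state. In each case Proposition 2 will apply, and the memory variables will be bounded in terms of $\tau$. The time-averaged laws are then tight and $\tau$ is uniformly integrable. So each value of $\Delta$ is the mean of $\tau-\tilde\tau$ under a stationary law that is a limit of time-averaged laws. We work with such a law.

## The Exponentially Weighted Moving Average

<u>Proof of Theorem 2(a):</u> Put $x=(\tilde\tau-\tau)/\delta$. Let $y_1,y_2$ be the values of $(u_S-\hat u)/(\delta U')$ just before the two choices, and put $e_i=x-y_i$. Let $A,B\in\{0,1\}$ indicate choices of the adjusting option. Their conditional means are $\frac12-g(y_1)$ and $\frac12-g(y_2)$, where $g(y)=\frac12\tanh(2ky)$.

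With $z=A+B-1$ and $\beta=q^F$, the updates are

$$e_2=q^Ae_1,\qquad x^{\rm new}=x+z,\qquad e_1^{\rm new}=\beta\,(q^Be_2+z),\tag{7}$$

unless the step is cancelled at $\tau=0$. In every case $|e_i|\le1/m$, so Proposition 2 applies. Constants below depend only on $m$ and $F$.

By Proposition 1, the stationary probabilities of $x+1$ and $x$ have ratio $\exp(-8kx+O(k))$. Thus $E|x|^j=O(k^{-j/2})$ for each fixed $j$. Since $\tilde\tau/\delta\ge1/k$, cancelled steps contribute less than any power of $k$ to the expectations below. We absorb them in the error terms.

*Second moments.* Given $(x,e_1)$, each of the four values of $(A,B)$ has probability

$$\tfrac14-zkx+O(k+k^2x^2).\tag{8}$$

Put $\lambda_1=(1+q)/2$, $\lambda_2=(1+q^2)/2$ and $D=1-\beta\lambda_1^2$. By (7), (8) and stationarity,

$$Ee_1=\beta\lambda_1^2Ee_1+O(k^{1/2}),\qquad E(x^2e_1)=\beta\lambda_1^2E(x^2e_1)+O(k^{-1/2}).$$

Hence $Ee_i=O(k^{1/2})$ and $E(x^2e_i)=O(k^{-1/2})$ for $i=1,2$.

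Write $\approx$ for equality up to $O(k^{1/2})$. Stationarity of $x^2$ gives $E(xz)\approx-\frac12Ez^2\approx-\frac14$. Stationarity of $xe_1$ and $e_1^2$ then gives

$$E(xe_1)\approx\beta\big(\lambda_1^2E(xe_1)+\tfrac14\big),\qquad Ee_1^2\approx\beta^2\big(\lambda_2^2Ee_1^2+\tfrac12\big).$$

So $E(xe_1)\approx M_1=\beta/(4D)$ and $Ee_1^2\approx M_2=\beta^2/(2-2\beta^2\lambda_2^2)$. It follows that $E(y_ie_i)\approx C_i$, where

$$C_1=M_1-M_2,\qquad C_2=\lambda_1M_1-\lambda_2M_2=\lambda_1C_1+\tfrac12mqM_2 .$$

*The mean lag.* Use $q^A=1-mA$, $q^B=1-mB$ and $g(y)=ky+O(k^3|y|^3)$ in (7). Stationarity of $x$ makes $Ez$ negligible, so

$$Ee_2=\lambda_1Ee_1+mkC_1+O(k^{3/2}),\qquad Ee_1=\beta(\lambda_1Ee_2+mkC_2)+O(k^{3/2}).$$

Solving these equations gives $Ee_1+Ee_2=mkG/D+O(k^{3/2})$, with

$$G=(1+2\beta\lambda_1+\beta\lambda_1^2)\,C_1+\tfrac12\beta(1+\lambda_1)\,mqM_2 .$$

*The mean position.* Stationarity of $x^3$ gives $E(x^2z)+E(xz^2)\approx0$. Here

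$$E(x^2z)=-E\big[x^2(g(y_1)+g(y_2))\big]\approx-2kEx^3,$$

while (8) gives $E(xz^2)\approx\frac12Ex$. Since $Ey_i^3=Ex^3+O(k^{-1/2})$, we obtain $kEy_i^3\approx\frac14Ex$.

Now insert $g(y)=ky-\frac43k^3y^3+O(k^5|y|^5)$ into the negligible quantity $Ez=-E[g(y_1)+g(y_2)]$. This gives

$$(2-\tfrac23k)\,Ex=Ee_1+Ee_2+O(k^{3/2}).$$

Because $\Delta=-\delta Ex$, the stated expansion holds with $c(m,F)=mG/(2D)$.

*The sign.* Direct algebra gives

$$\frac{C_1}{M_2}=\frac{(1-\beta)^2-\beta^2m^2(3+2q+q^2)/4}{2\beta D}.$$

If $F\ge2$, then $1-\beta\ge m(1+q)\ge2\beta m$, so $C_1>0$ and $G>0$. If $F=1$, then

$$\frac{C_1}{M_2}=\frac{m\,(4-3q^2-2q^3-q^4)}{2q\,(4+3q+q^2)}\ \ge\ -\frac{mq^2}{8},$$

because the bracket in the numerator is at least $-2q^4$ and the one in the denominator is at least $8q$. The coefficient of $C_1$ in $G$ is at most $4$, so $G\ge\frac12\lambda_1mq^2M_2>0$.

*Strict concavity.* Fix a small $k$, replace $U$ by $U(\tau)+\zeta(1-e^{-\tau})$ with $\zeta>0$, and keep $\tilde\tau$ fixed. Proposition 2 applies uniformly as $\zeta\to0$. By continuity, every limit of the stationary laws is stationary for the linear UF and has $|e_i|\le1/m$. The calculation above covers all such laws, so the bias is negative for small $\zeta$. ∎

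<u>Proof of Theorem 2(b):</u> Let $q\to0$. The UF is bounded, so $\hat u=U(\tau)+O(q^F)$ at every choice trial. When $\tau\ne\tilde\tau$, both votes point toward $\tilde\tau$ with probability tending uniformly to one. By Proposition 1, states at least two steps from $\tilde\tau$ have vanishing probability and contribute $o(1)$ to $\Delta$.

Blocks with $\tau=\tilde\tau$ are of three kinds.

- *Arrival from below.* At the first choice, $\hat u-u_S$ is positive and of order $q^F\gg\gamma$, so the adjusting option is taken. This reduces the difference to order $q^{F+1}\ll\gamma$. In the limit the delay rises or stays, each with probability $1/2$.
- *Arrival from above.* The difference is negative and of order $q^F$. The standard is taken, which leaves $\hat u$ unchanged, and is then taken again. The delay falls.
- *No change since the last block.* The difference is $O(q^{2F})=o(\gamma)$. The delay rises, stays or falls with limiting probabilities $1/4$, $1/2$ and $1/4$.

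Let $n_-$ and $n_+$ be limiting frequencies of $\tilde\tau-\delta$ and $\tilde\tau+\delta$. They are also the frequencies of the first two kinds of block. If $n_0$ is the frequency of the third kind, then

$$n_0=\tfrac12n_-+\tfrac12n_0,\qquad n_+=\tfrac12n_-+\tfrac14n_0,\qquad 2n_-+2n_++n_0=1 .$$

Thus $n_-=2/9$ and $n_+=1/6$, and $\Delta/\delta\to n_+-n_-=-1/18$. ∎

## The Cue Learner

We first show that the stationary laws concentrate on periodic orbits of a differential equation. We then compute the mean along those orbits. Assume $\varepsilon\le1$. Throughout, "small $\eta$" depends only on $F$ and $\varepsilon$.

Put $\sigma=1$ for delays and $\sigma=-1$ for amounts, and define

$$X=\frac{\sigma(\tau-\tilde\tau)}{\kappa},\quad f(X)=\frac{u_S-U(\tau)}{\kappa|U'(\tilde\tau)|},\quad Y=\frac{u_S-V}{\kappa|U'(\tilde\tau)|},\quad Z=\frac{u_S-\hat u}{\kappa|U'(\tilde\tau)|}.$$

Extend $f$ affinely beyond the point corresponding to $\tau=0$. Then $f(0)=0$, $f'(0)=1$ and $f'>0$, and $f'$ is $\eta$-Lipschitz.

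Put $a=1/(F+2)$ and $b=1/F$. By (5), the boundary $\tau=0$ has $|X|\ge2b+\varepsilon$. The adjusting option is chosen with probability $p(Z)=1/(1+e^{KZ})$, where $K=\kappa|U'(\tilde\tau)|/\gamma\ge1/\eta$. Choosing it twice raises $X$ by $m$. Let $\pi_m$ be the stationary law of $\xi=(X,Y,Z)$, so that $\Delta=\sigma\kappa\int X\,d\pi_m$.

On compact sets away from the boundary, one block changes $\xi$ by $O(m)$. Up to $O(m^2)$, the mean change is $m$ times the vector field

$$\big(2p(Z)-1,\ \ r(Z)(f(X)-Y),\ \ r(Z)(Y-Z)\big),\qquad r(Z)=F+2p(Z).\tag{9}$$

Let $\phi_t$ be its flow, with block $N$ corresponding to time $mN$. The Azuma–Hoeffding and Gronwall inequalities give the usual *tracking estimate*. Over a fixed time, the chain stays within any fixed distance of the flow, except with probability at most $e^{-c/m}$ for some $c>0$ and all small $m$. This holds uniformly over any compact set of starting points whose trajectories avoid the boundary.

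Dividing (9) by $r$ measures time in samples instead of blocks and leaves the orbits unchanged. The result is

$$\dot X=h(Z),\qquad \dot Y=f(X)-Y,\qquad \dot Z=Y-Z,\qquad h=\frac{2p-1}{F+2p}.\tag{10}$$

Here $h'<0$, $h(0)=0$ and $-b<h<a$. The origin is the only equilibrium.

<u>Proposition 3:</u> Let $\eta$ be small. As $m\to0$, the laws $\pi_m$ are tight and $X$ is uniformly integrable. Every limit $\mu$ is invariant under $\phi$ and has compact support in $\{|X|\le X_1\}$, where $X_1=2b+\varepsilon/3$.

<u>Proof:</u> The weights satisfy $\sum_jw_j\,mj\le2$ and $\sum_jw_j(mj)^2\le6$. Also $|f(t)-t|\le\eta t^2/2$. By (6), at a choice trial with $X\ge X_1$,

$$Z\ge\sum_jw_j\,f(X_1-bmj)\ge\varepsilon/3-O(\eta)\ge\varepsilon/4 .$$

Likewise $Z\le-\varepsilon/4$ when $X\le-X_1$. Proposition 2 therefore applies to $[-X_1,X_1]$ with constants independent of $m$, while the step in $X$ is $m$. The same estimates give $|Y|+|Z|=O(1+X^2)$.

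This proves everything except invariance. Over short times, trajectories starting near the support of $\mu$ avoid the boundary. Stationarity and the tracking estimate give invariance for those times, and hence for all times. ∎

The next proposition is the cone argument for competitive systems (Hirsch, 1982; see also Mallet-Paret & Smith, 1990). Let $\Gamma$ be the union of the orthant $\{X\ge0,\ Y\le0,\ Z\ge0\}$ and its negative. Let $\mathcal C$ be the complement of the interior of $\Gamma$.

<u>Proposition 4:</u> Suppose that $K>4(F+1)$.

(i) Two distinct solutions of (10) that are bounded on the whole time axis never differ by an element of $\Gamma$.

(ii) A solution starting in $\mathcal C\setminus\{0\}$ lies in the interior of $\mathcal C$ at all later times.

(iii) There are a real-linear map $\ell:\mathbb R^3\to\mathbb C$ and constants $c,r_0>0$ such that $|\ell\xi|\ge c|\xi|$ on $\mathcal C$. Moreover $\frac{d}{dt}|\ell\xi|\ge c|\ell\xi|$ at points of $\mathcal C$ with $0<|\ell\xi|\le2r_0$.

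<u>Proof:</u> Write the difference of two solutions as $(d_1,-d_2,d_3)$. In reversed time it satisfies

$$\dot d_1=\alpha_1(t)\,d_3,\qquad \dot d_2=\alpha_2(t)\,d_1+d_2,\qquad \dot d_3=d_2+d_3,$$

with $\alpha_1,\alpha_2>0$. A nonzero difference in $\Gamma$ was therefore in the interior of $\Gamma$ at all earlier times, and it is unbounded in the past. This proves (i). Taking one solution to be the origin proves (ii).

At the origin the characteristic equation is $\lambda(\lambda+1)^2=-K/(2F+2)<-2$. It has one real root $\lambda_0<-2$ and two complex roots with real part $-(2+\lambda_0)/2>0$. The real eigenvector $((1+\lambda_0)^2,\,1+\lambda_0,\,1)$ is interior to $\Gamma$.

Let $\ell$ be a left eigenvector for a complex root $\lambda$. Its kernel in $\mathbb R^3$ is the real eigenline, which meets the closed cone $\mathcal C$ only at $0$. This gives the first inequality in (iii). The second follows from $\frac{d}{dt}\ell\xi=\lambda\,\ell\xi+O(|\xi|^2)$. ∎

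<u>Proposition 5:</u> For small $\eta$, $\mu$-almost every point lies on a nonconstant periodic orbit.

<u>Proof:</u> The support of $\mu$ is compact and invariant. By Proposition 4(i) and (iii), $\ell$ is injective on it and has a Lipschitz inverse. Thus $\ell$ carries the vector field on the support to a Lipschitz field on a subset of the plane, which extends to the whole plane.

By Poincaré recurrence, almost every point belongs to its own forward limit set. By the Poincaré–Bendixson theorem, such a point of a planar flow is an equilibrium or is periodic. It remains to show that $\mu(\{0\})=0$. We compare the probabilities of entering and leaving a trapping region, following the method of Freidlin and Wentzell (1984).

*A trapping region.* Put $\zeta=\varepsilon/10$ and

$$\Omega=\{\,|f(X)-Y|\le b+\zeta,\quad |Y-Z|\le b+2\zeta,\quad |f(X)|\le2b+4\zeta\,\}.$$

For small $\eta$ this compact set lies in $\{|X|\le2b+\varepsilon/2\}$, and $|f'h|<b+\zeta$ on it. The field points strictly inward on every face. For the first two pairs of faces this follows from

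$$\tfrac{d}{dt}(f-Y)=f'h-(f-Y),\qquad \tfrac{d}{dt}(Y-Z)=(f-Y)-(Y-Z).$$

On the last pair, $Z$ is nonzero and has the sign of $X$.

Let $\mathcal N=\Omega\cap\mathcal C\cap\{|\ell\xi|\ge r_0\}$. By Proposition 4, $\phi_t$ maps this compact set into its interior for every $t>0$. Every nonzero point of $\Omega\cap\mathcal C$ eventually enters that interior.

By the tracking estimate, there is a $c_*>0$ with the following property for small $m$. A chain started in $\mathcal N$ is in $\mathcal N$ again $\lfloor1/m\rfloor$ blocks later, except with probability at most $e^{-c_*/m}$.

*Leaving the origin.* Start near the origin, and consider the event that the adjusting option is chosen twice in each of the first $\lceil t_0/m\rceil$ blocks. On this event the chain follows (9) with $p$ replaced by $1$. From the origin, that system reaches a point with three positive coordinates, and such a point lies in $\mathcal C\setminus\{0\}$.

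Choose $t_0>0$ so small that this path stays in $\Omega$, that $p>1/3$ along it, and that $t_0\log9<c_*$. Then choose an integer $n$ such that $\phi_{n-t_0}$ takes its endpoint into the interior of $\mathcal N$.

By continuity and the tracking estimate, there is an open ball $\mathcal B$ about the origin, disjoint from $\mathcal N$, with the following property for small $m$. From any state in $\mathcal B$, the chain is in $\mathcal N$ after $n\lfloor1/m\rfloor$ blocks with probability at least $\frac12\,9^{-\lceil t_0/m\rceil}$.

Over that many blocks, a stationary chain is exactly as likely to pass from outside $\mathcal N$ to inside as the reverse. Hence

$$\tfrac12\,9^{-\lceil t_0/m\rceil}\,\pi_m(\mathcal B)\le n\,e^{-c_*/m}.$$

So $\pi_m(\mathcal B)\to0$, and $\mu(\mathcal B)=0$. ∎

<u>Proposition 6:</u> As $\eta\to0$, the time average of $X$ over any nonconstant periodic solution of (10) with $|X|\le X_1$ tends to $-c_F<0$. The convergence is uniform over such solutions and over admissible $f$ and $K$.

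<u>Proof:</u> *Two zeros per period.* By Proposition 4(i), the orbit projects injectively to the $(Y,Z)$ plane, and its projection avoids the origin. Where $Z=0$ we have $\dot Z=Y$, so every crossing of the $Y$-axis is transversal and counterclockwise. A simple closed curve winds at most once around a point. Thus $Z$ has at most two zeros in each least period.

*The amplitude does not vanish.* From (10),

$$\dddot Z+2\ddot Z+\dot Z=f'(X)\,h(Z).$$

Write $\langle\cdot\rangle$ for the average over a period, and put $I(Z)=\int_0^Zh$. Multiplying by $Z$ and by $\dot Z$, and averaging, gives

$$\langle f'\,|Zh|\rangle=2\langle\dot Z^2\rangle,\qquad \langle\ddot Z^2\rangle-\langle\dot Z^2\rangle=\langle f''\,h\,I\rangle .$$

For small $\eta$ we have $f'\ge1/2$, so $\langle|Zh|\rangle\le4\langle\dot Z^2\rangle$. Since $|h|\le1$ and $|I|\le|Zh|$, it follows for $\eta\le1/4$ that $\langle\ddot Z^2\rangle\le2\langle\dot Z^2\rangle$. The Cauchy–Schwarz inequality applied to $\langle\dot Z^2\rangle=-\langle Z\ddot Z\rangle$ then gives $\langle\dot Z^2\rangle\le2\langle Z^2\rangle$.

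Consequently $\langle|Zh|\rangle\le8\langle Z^2\rangle$, so at some time $Z\ne0$ and $|h(Z)|\le8|Z|$. But $|h(Z)|\ge a\tanh(K|Z|/2)$. For large $K$ this forces $|Z|\ge a/9$ at that time.

*The limiting shape.* Take any sequence of such solutions with $\eta\to0$, shifted so that $|Z(0)|\ge a/9$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded limit satisfying

$$\dot Y=X-Y,\qquad\dot Z=Y-Z,\qquad \dot X=-b\ \text{ where }Z>0,\qquad \dot X=a\ \text{ where }Z<0.$$

Each maximal interval $(t_1,t_2)$ on which $Z>0$ is bounded, because $X$ is bounded. At its right end $Y(t_2)=\dot Z(t_2)\le0$.

Suppose that $X(t_2)\ge0$. Then $X>0$ on the interval, and integrating backward from $t_2$ gives $Y<0$ there. Hence $\dot Z<0$ throughout, which contradicts $Z(t_1)=Z(t_2)$. So $X(t_2)<0$. If $\dot Z(t_2)$ were zero, we would have $\ddot Z(t_2)=X(t_2)<0$, which is impossible with $Z>0$ just before $t_2$. Therefore $\dot Z(t_2)<0$, and a negative interval begins at $t_2$. The same argument applies with the signs reversed.

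The limit thus has three consecutive simple zeros. The functions $Z$ converge together with their first derivatives, so the approximating solutions have three consecutive zeros nearby. The first and third of these are one period apart. The periods therefore converge to a finite $P>0$, and the limit is $P$-periodic with one positive and one negative interval.

Shift time so that the positive interval is $(0,\theta)$. Then $X$ is a triangular wave. Periodicity requires $b\theta=a(P-\theta)$, that is, $\theta=\rho P$.

*The period.* We use the Fourier method for relay oscillations (Tsypkin, 1984). Let $\chi$ be the $P$-periodic indicator of $(0,\theta)$, and put $\omega=2\pi/P$. Then $\dot X=a-(a+b)\chi$. For $n\ne0$, the $n$th Fourier coefficient of $\dot Z$ is $-(a+b)\chi_n/(1+in\omega)^2$, where $|\chi_n|^2=\sin^2(\pi n\rho)/(\pi n)^2$. By Parseval's identity, the condition $\int_0^P\chi\dot Z=Z(\theta)-Z(0)=0$ is Eq. (3).

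Call its left side $R(\omega)$, and put $\psi(t)=(1-t)/(1+t)^2$, so that $\psi\ge-1/8$. Since $1/4\le\rho<1/2$, we have $\sin^2(\pi\rho)\ge1/2$. For $\omega^2\le1/3$,

$$R(\omega)\ge\tfrac12\cdot\tfrac38-\tfrac18\left(\tfrac{\pi^2}{6}-1\right)>0 .$$

For $\omega^2>1/3$, the function $\omega^2R(\omega)$ is strictly decreasing, because $(t\psi(t))'=(1-3t)/(1+t)^3$. Finally, $R(1)<0$. So Eq. (3) has exactly one positive root, and $P=2H$.

*The mean.* Solving the two linear equations and integrating by parts gives

$$X(t)-Z(t)=\int_0^\infty W(u)\,\dot X(t-u)\,du,\qquad W(u)=(1+u)e^{-u}.$$

The mean of the triangular wave is $(X(0)+X(\theta))/2$, and $Z(0)=Z(\theta)=0$. With $\overline W(u)=\sum_{j\in\mathbb Z}W(|u+jP|)$, we obtain

$$\langle X\rangle=2a-\frac{a+b}{2}\int_0^\theta\overline W(u)\,du.\tag{11}$$

Summing the series gives, for $0\le t\le H$,

$$\overline W(H-t)=\frac{(1+H\coth H)\cosh t-t\sinh t}{\sinh H}.\tag{12}$$

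The derivative of (12) is $(H\coth H-t\coth t)\sinh t/\sinh H$, which is positive for $0<t<H$. So $\overline W$ is strictly decreasing on $[0,H]$, and its integral over that interval is $2$. Hence $\int_0^\theta\overline W>2\theta/H=4\rho$. Since $(a+b)\rho=a$, Eq. (11) gives $\langle X\rangle<0$.

Integrating (12), with $H-\theta=H/(F+1)$, turns (11) into $\langle X\rangle=-c_F$. Every sequence has a subsequence with this limit, which proves the uniform statement. ∎

<u>Proof of Theorem 3:</u> Along (10), block time advances at rate $1/r=(1-\dot X)/(F+1)$. On a periodic orbit $\langle\dot X\rangle=\langle X\dot X\rangle=0$, so $X$ has the same average in block time as in sample time.

Choose $\eta$ so small that Propositions 3–5 hold and the error in Proposition 6 is at most $\varepsilon/2$. By invariance, $\int X\,d\mu$ is an average of these orbit means. Thus $|\int X\,d\mu+c_F|\le\varepsilon/2$ for every limit $\mu$. Uniform integrability then gives $|\int X\,d\pi_m+c_F|\le\varepsilon$ for all small $m$. The theorem follows from $\Delta=\sigma\kappa\int X\,d\pi_m$. ∎
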